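# THE SMITH-PYKE TWO-ARMED-BANDIT RULE IS ADMISSIBLE AMONG NONRANDOMIZED RULES

Claude

*Autonomous unpublished manuscript*

**1. Summary.** For the two-armed bandit in which only the last $r$ tosses are remembered, Smith and Pyke [11] built a rule on a de Bruijn sequence and conjectured that it is uniformly best. We prove that for every $r\ge3$ their rule is admissible among nonrandomized rules: no such rule with memory $r$ is as good for all $0\le p_1,p_2\le1$ and better for some. We also consider the nonrandomized rules which are required only to settle on the right coin when one coin always gives heads and the other never does. For $0<p_2<p_1<1$ and $q_i=1-p_i$, the worth of such a rule exceeds that of the Smith-Pyke rule by at most

$$(p_1-p_2)(p_2/p_1)^{2^{r-1}-3}(q_1/q_2)^{2^{r-1}}.$$

A sequence of such rules is constructed whose gain is asymptotic to this bound, at each fixed pair, as $r\to\infty$.

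**2. Introduction.** Two coins give heads with unknown probabilities $p_1=1-q_1$ and $p_2=1-q_2$. An experimenter tosses one of them at each trial and wants a high limiting frequency of heads. His choice may depend only on the coins and outcomes of the last $r$ trials.

Robbins [9] posed this problem and gave a first rule. Isbell [6] improved it uniformly, and Smith and Pyke [11] improved Isbell's rule uniformly. They then defined a much more elaborate rule $R_r^{\delta^*}$, which we write $R_r^*$. They proved it best within their own class of rules when $r=3$, and conjectured it best among all rules for every $r$.

The later improvements that we know of change the terms of the problem. Samuels [10] showed that each of the proposed rules gains from randomization. Cover [2] allowed a clock, and Cover and Hellman [3] replaced the last $r$ trials by an arbitrary randomized automaton. Geiger, Eloy and Wyart [5] returned to the last $r$ trials, again with randomized rules. We ask whether the succession of uniform improvements can be continued under the original terms. Section 3 shows that it cannot, and bounds the gain available under a much weaker requirement. Section 4 shows that the bound is asymptotically exact.

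Write the four possible results of a trial as

$$a=T_1,\qquad h=H_1,\qquad b=H_2,\qquad t=T_2,$$

where the subscript names the coin. The *mirror image* of a word is obtained by interchanging the coins, so that $a\leftrightarrow t$ and $b\leftrightarrow h$. For a word $u$, let $P(u)$ be the product of the probabilities of its letters. A *state* is a word of length $r$, or $r$-word. A *rule* $R$ assigns to each state the coin to be tossed next. Thus all rules are nonrandomized. They need not be *symmetric*, that is, unchanged when the coins are interchanged. Throughout, $r\ge3$.

As in [6] and [11], the *worth* $W(R,p_1,p_2)$ is the expected limiting frequency of heads, minimized over the initial state and the two labellings of the coins. We write $R\succ R'$ if $W(R,p_1,p_2)\ge W(R',p_1,p_2)$ for all $0\le p_1,p_2\le1$.

DEFINITION. A rule is *sound* if $W(R,1,0)=1$.

Isbell proved that his rule has the greatest possible worth when $p_1$ or $p_2$ is 0 or 1, and $R_r^*$ has the same worth there ([11], Section 4). Smith and Pyke suggested these boundary values as test cases for new rules, and soundness is the simplest such test. In particular $R_r^*$ is sound, and so is every $R\succ R_r^*$.

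We next describe $R_r^*$. Start with $b^r$, and repeatedly append $a$ if this forms a new $r$-word and $b$ otherwise. Martin [8] proved that every $r$-word in $a,b$ is formed before any is repeated. When all have appeared, the word obtained is $b^ra^rdb$, which we call *Martin's word*. Here $d=d_1\cdots d_n$ is the vector $\delta^*$ of [11]. It begins with $b$, ends with $ab^{r-2}$, and has

$$M=2^{r-1}-2\ \text{ letters } b,\qquad N=2^{r-1}-r\ \text{ letters } a.$$

Put $d_i=a$ for $i\le0$.

The rule $R_r^*$ alternates between two phases. In phase 1, coin 1 is tossed until the state is $a^r$. This is a *long block*. A *test* follows, in which the coins belonging to $d_1,d_2,\dots$ are tossed in turn. At the first $h$ or $t$ the test fails and a new long block begins. If all of $d$ is obtained, the test is passed and phase 2 begins. Phase 2 is the mirror image of phase 1.

Let $0<p_2<p_1<1$. A long block of phase $i$ has mean length $\lambda_i=(q_i^{-r}-1)/p_i$. Let $\sigma_2$ and $\sigma_1'$ be the mean numbers of tosses of coins 2 and 1 in a test of phase 1. Such a test is passed with probability $\tau_2=p_2^Mq_1^N$. Define $\sigma_1,\sigma_2'$ and $\tau_1=p_1^Mq_2^N$ by symmetry, and put $A_i=\lambda_i+\sigma_i'$ and $L=\tau_2/\tau_1$. By Lemma 2.1 and Theorem 4.1 of [11], the worth of $R_r^*$ is $p_2+(p_1-p_2)\alpha^*$, where

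$$V^*\equiv\frac{\alpha^*}{1-\alpha^*}=\frac{A_1+L\sigma_1}{\sigma_2+LA_2}.\tag{2.1}$$

The frequency of coin 1 within phase 1 alone is $\bar\alpha=A_1/(A_1+\sigma_2)$. The cost of phase 2 will be measured by

$$\varepsilon_r=L(p_1/p_2)(q_1/q_2)^r=(p_2/p_1)^{2^{r-1}-3}(q_1/q_2)^{2^{r-1}}.\tag{2.2}$$

LEMMA 2.1. *For $0<p_2<p_1<1$, $\bar\alpha-\alpha^*\le\varepsilon_r$. If the pair is fixed and $r\to\infty$, then $\bar\alpha-\alpha^*\sim\varepsilon_r$.*

PROOF. From (2.1),

$$\bar\alpha-\alpha^*=\frac{L(A_1A_2-\sigma_1\sigma_2)}{(A_1+\sigma_2)[A_1+\sigma_2+L(A_2+\sigma_1)]}\le\frac{LA_2}{A_1+\sigma_2}.\tag{2.3}$$

A test contains at most one failure, so $q_2\sigma_2+p_1\sigma_1'\le1$ and $q_1\sigma_1+p_2\sigma_2'\le1$. Since $\sigma_1,\sigma_2\ge1$, we obtain

$$A_2\le(q_2^{-r}-q_1)/p_2,\qquad A_1+\sigma_2\ge(q_1^{-r}-q_1)/p_1.$$

The quotient of these bounds is at most $(p_1/p_2)(q_1/q_2)^r$, which gives the inequality. As $r\to\infty$ the $\sigma$'s stay bounded, $\lambda_i\to\infty$ and $L\lambda_2/\lambda_1\to0$. Hence $\bar\alpha-\alpha^*\sim L\lambda_2/\lambda_1\sim\varepsilon_r$. ∎

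**3. The class of sound rules.** A sound rule need not be organized in long blocks and tests. Nevertheless it always contains something like a test, and we show that this test is at least as costly as the one in $R_r^*$.

Run a sound rule $R$ from $a^r$ with $p_1=0$ and $p_2=1$. It produces a definite infinite word $x$ in $a,b$, which we call *the word of $R$*. The states eventually cycle, and by soundness the cycle is the single state $b^r$. Therefore

$$\text{no } r\text{-word other than } b^r \text{ occurs twice in } a^rx.\tag{3.1}$$

In particular $x_1=b$. Whatever $p_1$ and $p_2$ may be, $R$ follows each visit to $a^r$ by tossing the coins of $x_1,x_2,\dots$ until an $h$ or $t$ appears.

Order words lexicographically with $a<b$. A *Lyndon word* is a word strictly smaller than each of its nontrivial rotations. We use the theorem of Fredricksen and Maiorana [4] (see also [1], Section 1) in the following form: *$a^rdbb$ is the concatenation, in increasing order, of the Lyndon words in $a,b$ whose lengths divide $r$.*

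LEMMA 3.1. *Every infinite word $x$ in $a,b$ which satisfies (3.1) has $x\ge db^\infty$.*

PROOF. Put $z_i=b^ia^{r-1-i}b$ for $0\le i\le r-1$. We claim that these words first appear in $a^rdb^\infty$ in the order $z_0,\dots,z_{r-1}$. Clearly $z_0$ comes first and $z_{r-1}=b^r$ last. For $1\le i\le r-2$, the word $a^{r-i}b^i$ is the greatest Lyndon word in the concatenation that begins with $a^{r-i}$. Its successor is at most $a^{r-1-i}b^{i+1}$, and so begins with $a^{r-1-i}b$. Thus the one occurrence of $z_i$ straddles the end of $a^{r-i}b^i$. These Lyndon words increase with $i$, which proves the claim.

Suppose that at their first difference $x$ has $a$ and $db^\infty$ has $b$. Let $u$ be the preceding $r-1$ letters of $a^rx$. By Martin's construction, $ua$ has already occurred in $b^ra^rdb^\infty$. This remains true beyond the end of Martin's word, where every $r$-word has occurred. By (3.1) the earlier occurrence begins in the initial $b^r$. Hence $ua=b^ia^{r-i}$ and $ub=z_i$ for some $1\le i\le r-1$.

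By the claim, $z_0,\dots,z_{i-1}$ have already occurred in $a^rx$. A letter $b$ after $b^ja^{r-j}$ would form $z_{j-1}$, so the next $i$ letters of $x$ must all be $a$. This repeats $a^r$, contrary to (3.1). ∎

For the rest of this section let $0<p_2<p_1<1$, unless the boundary is mentioned. Call the tosses after a visit to $a^r$, up to and including the first $h$ or $t$, the *opening*. Let $\sigma(x)$ and $\sigma'(x)$ be the mean numbers of tosses of coins 2 and 1 in it. An opening contains exactly one $h$ or $t$, so

$$q_2\sigma(x)+p_1\sigma'(x)=1.\tag{3.2}$$

These quantities are defined for any infinite word in $a,b$, and $\sigma(x)\le1/q_2$ for all such words.

Put $\sigma^*=\sigma(db^\infty)=\sigma_2+\tau_2/q_2$. Suppose that $x\ne db^\infty$ satisfies (3.1), and let $u$ be their longest common prefix. By Lemma 3.1, $x$ continues with $b$, which entails at least one more toss of coin 2. The word $db^\infty$ continues with $a$, and entails on average at most $q_1/q_2$ more. Consequently

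$$\sigma(x)-\sigma^*\ge P(u)(1-q_1/q_2)>0.\tag{3.3}$$

This confirms an observation left unproved in [11]: among $\delta$-vectors of the same composition, $\delta^*$ gives the fewest expected tosses of the poorer coin in a test of phase 1.

To deal with the tosses after the opening, define

$$\lambda(j)=(q_1^{-j}-1)/p_1,\qquad U(\sigma)=(q_1^{-r}/\sigma-q_2)/p_1.$$

By (3.2), $U(\sigma(x))=[\lambda(r)+\sigma'(x)]/\sigma(x)$. In particular

$$U^*\equiv U(\sigma^*)=A_1/(\sigma_2+\tau_2/q_2).\tag{3.4}$$

The function $U$ is decreasing, and for $0<\sigma\le1/q_2$,

$$U(\sigma)\ge q_2\lambda(r)>q_1\lambda(r)=\lambda(r-1)+1.\tag{3.5}$$

LEMMA 3.2. *Let $R$ be sound, with word $x$, and put $\sigma=\sigma(x)$. Let $V$ be the limiting ratio of tosses of coin 1 to tosses of coin 2 in a recurrent class of $R$. If the class does not contain $a^r$, then $V\le\lambda(r-1)$. If it does, then*

$$U^*-V\ge q_2^2(\sigma-\sigma^*)+\frac{\nu}{\sigma+\nu},\tag{3.6}$$

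*where $\nu$ is the mean number of tosses of coin 2 between the end of an opening and the next visit to $a^r$. In both cases $V\le U^*$.*

PROOF. We use the fair-game argument for the waiting time of a run (cf. Li [7]). Let $j$ be the length of the terminal run of $a$'s in the state. When $j<r$, a toss of coin 1 changes $\lambda(j)$ on average by $q_1\lambda(j+1)-\lambda(j)=1$. A toss of coin 2 then lowers it by at most $\lambda(r-1)$. If the class does not contain $a^r$, stationarity gives $V\le\lambda(r-1)$.

Otherwise consider an excursion from $a^r$ to $a^r$. By (3.1) it contains the whole opening. During the rest of the excursion $\lambda(j)$ goes from 0 to $\lambda(r)$. By optional stopping, this part contains on average at most $\lambda(r)+\nu\lambda(r-1)$ tosses of coin 1. Using (3.5), we find

$$V\le\frac{\sigma U(\sigma)+\nu\lambda(r-1)}{\sigma+\nu}\le U(\sigma)-\frac{\nu}{\sigma+\nu}.$$

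Since $\sigma^*\le\sigma\le1/q_2$,

$$U^*-U(\sigma)=\frac{q_1^{-r}(\sigma-\sigma^*)}{p_1\sigma\sigma^*}\ge q_2^2(\sigma-\sigma^*).$$

This proves (3.6). The last assertion follows from (3.3) and (3.5). ∎

THEOREM 3.1. *For $r\ge3$, any sound nonrandomized rule $R$ with memory $r$, and $0<p_2<p_1<1$,*

$$W(R,p_1,p_2)-W(R_r^*,p_1,p_2)\le(p_1-p_2)\varepsilon_r.\tag{3.7}$$

*For all $0\le p_1,p_2\le1$, the left side is at most $1/[4e(2^{r-1}-3)]$.*

PROOF. By Lemma 3.2 and (3.4), every recurrent class has $V\le A_1/\sigma_2$. Hence $W(R,p_1,p_2)\le p_2+(p_1-p_2)\bar\alpha$, and Lemma 2.1 gives (3.7).

Put $\Delta=p_1-p_2$ and $\kappa=2^{r-1}-3$. The derivative of $\log[p/(1-p)]$ is at least 4, so

$$\Delta\varepsilon_r\le\Delta\left(\frac{p_2q_1}{p_1q_2}\right)^{\kappa}\le\Delta e^{-4\kappa\Delta}\le\frac1{4e\kappa}.$$

Worth is symmetric in $p_1,p_2$, all rules have equal worth on the diagonal, and $R_r^*$ is best on the boundary. ∎

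Table I compares the bound with the amount by which $R_r^*$ falls short of $p_1$. The shortfall is calculated from the ratios tabulated in [11], and the bound is rounded upward.

TABLE I. *Shortfall of $R_r^*$ and bound on the gain of a sound rule, for $p_1=0.5$, $p_2=0.4$*

| $r$ | $p_1-W(R_r^*)$ | $(p_1-p_2)\varepsilon_r$ |
|---|---|---|
| 5 | $2.0\times10^{-3}$ | $3.0\times10^{-4}$ |
| 6 | $8.1\times10^{-4}$ | $4.6\times10^{-7}$ |
| 7 | $4.0\times10^{-4}$ | $1.1\times10^{-12}$ |
| 8 | $2.0\times10^{-4}$ | $5.7\times10^{-24}$ |
| 10 | $4.9\times10^{-5}$ | $1.4\times10^{-91}$ |

When $p_2$ is small, even this gain is unavailable. Phase 2 costs an amount of order $p_2^M$, while every departure from $R_r^*$ turns out to cost at least a multiple of $p_2^{M-1}$.

THEOREM 3.2. *Let $r\ge3$, and consider nonrandomized rules with memory $r$.*

(i) *For each $0<p_1<1$ there is an $\eta>0$ with the following property. If $R$ is sound and differs from $R_r^*$ at some state of the recurrent class of $R_r^*$, then $W(R,p_1,p_2)<W(R_r^*,p_1,p_2)$ for $0<p_2<\eta$.*

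(ii) *$R_r^*$ is admissible. That is, if $R\succ R_r^*$, then the two rules have equal worth for all $0\le p_1,p_2\le1$.*

PROOF. There are finitely many rules. For (i) it therefore suffices to take a sound $R$ whose worth is at least that of $R_r^*$ along a sequence $p_2\to0$, and to show that the rules agree on the class in question. All estimates below are along this sequence, with $r$ and $p_1$ fixed.

Both $L$ and $\tau_2$ are $O(p_2^M)$, and the $A$'s and $\sigma$'s are bounded. By (2.1) and (3.4), $U^*-V^*=O(p_2^M)$. By (3.5), each recurrent class of $R$ then has $V\ge V^*>\lambda(r-1)$ for small $p_2$. Lemma 3.2 shows that each such class contains $a^r$, so there is only one. Moreover (3.6) gives

$$\sigma(x)-\sigma^*=O(p_2^M),\qquad \nu=O(p_2^M).\tag{3.8}$$

Since $d$ ends in $b$, a proper prefix of $d$ has at most $M-1$ letters $b$. If $x\ne db^\infty$, the first difference is at a letter $a$ of $d$, and (3.3) contradicts (3.8). Hence $x=db^\infty$.

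Next suppose that after a failure at one of the first $n$ tosses of an opening, $R$ can toss coin 2 before returning to $a^r$. Fix a history leading to the first such toss. It consists of a proper prefix of $d$, one $h$ or $t$, and some letters of coin 1. Its probability is at least a positive constant times $p_2^{M-1}$. This probability is a lower bound for $\nu$, which again contradicts (3.8).

Thus, starting from $a^r$, $R$ acts as $R_r^*$ does until a test is passed. It then tosses coin 2, because $x_{n+1}=b$. The mirror image of $R$ is sound and has the same worth, so the mirrored statement holds starting from $t^r$.

One toss after a test of phase 1 is passed, the state is $ab^{r-1}$ or $ab^{r-2}t$. These states also arise from $t^r$, by a failure $a$ at the first toss followed by $r-1$ tosses of coin 2. Hence $R$ agrees with $R_r^*$ from there until $t^r$ occurs. The same argument applies after a test of phase 2 is passed. The rules therefore agree at every state that $R_r^*$ can reach from $a^r$, and (i) is proved.

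If $R\succ R_r^*$, then $R$ is sound and the above argument applies. The recurrent classes of a rule are the same at all interior points of the square. At these points the two rules thus have the same unique recurrent class and agree on it, so their worths are equal. On the boundary no rule is better than $R_r^*$. This proves (ii). ∎

**4. The rules $R_r^+$.** To attain the bound (3.7), a rule must remove nearly all of the time spent in phase 2 at negligible cost in phase 1. By (3.3) and (3.6), a change early in the test is too expensive. We therefore alter only its last part.

At a few places a failure will send the test back a few letters instead of ending it, somewhat as adverse evidence moves the automata of [3] back one step. The better coin profits more from this second chance than the poorer one. The difficulty is to arrange it without using more memory.

Throughout this section $r$ is large. Put $v(m)=d_{m-r+2}\cdots d_m$, a word of length $r-1$. Call $k$ a *candidate* if $d_{k-2}d_{k-1}d_kd_{k+1}=abba$. The word $v(k)$ then occurs exactly twice in Martin's word, followed first by $a$ and later by $b$. Since $v(n)=ab^{r-2}\ne v(k)$, the second occurrence is $v(k')$ for some $k<k'<n$. Call $k'$ the *partner* of $k$. A partner is never a candidate. Let $J=\lfloor\sqrt r\rfloor$ and $\ell=\lfloor r/3\rfloor$.

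LEMMA 4.1. *For large $r$ one can choose $J$ candidates, called sites, so that:*

(i) *they lie between $n-2^r/r$ and $n-2r$, and are more than $2r$ apart;*

(ii) *$k'-k>r/2$ for each site $k$;*

(iii) *the words $d_{k-\ell}\cdots d_{k-1}$ are distinct for distinct sites, and so are the words $d_{k-2}\cdots d_{k+\ell-3}$.*

PROOF. The part of $d$ specified in (i) contains at least $2^r/r-4r$ distinct $r$-words. At most $8\cdot15^{r/4}=o(2^r/r)$ of them avoid $abba$. Each occurrence of $abba$ lies in fewer than $r$ of them. Hence this part contains at least $2^r/(2r^2)$ candidates.

If (ii) fails, $v(k)$ has a period at most $r/2$. Different candidates have different words $v(k)$, so this excludes at most $2^{r/2+1}$ of them. Choose sites successively from those remaining. An $\ell$-word occurs at most $2^{r-\ell}$ times in $d$, so each choice excludes at most $4r+1+2^{r-\ell+1}$ candidates. For large $r$ there is room for $J$ choices. ∎

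DEFINITION. The *procedure with appeals* is that of $R_r^*$ with one change. In a test of phase 1, call the index of the letter being attempted the *pointer*. Suppose that $t$ occurs when the pointer is at a site $k$ or at its partner $k'$, and that none of the preceding $r-2$ letters is $t$. This failure is *appealed*: the pointer is set to $k-2$ and the test continues. Every other failure is *final* and ends the test. Phase 2 is the mirror image of phase 1.

Appeals at partners are included because one toss after the failure, the memory can no longer distinguish $k'$ from $k$.

Start the procedure at $a^r$. A *live history* is the word $a^r$ followed by the outcomes of an unfinished test of phase 1. The definition gives two properties.

PROPERTY 1. If the pointer is at $m$ and the last $j\le r$ letters of a live history include no $t$, then these letters are $d_{m-j}\cdots d_{m-1}$.

PROPERTY 2. A live history has no $h$, and any two $t$'s in it are separated by at least $r-2$ letters. Each $t$ belongs to a site $k$. It is preceded by $d_{k-r+2}\cdots d_{k-1}$, which ends in $ab$. It is followed by $d_{k-2}d_{k-1}\cdots=abba\cdots$, as far as the next $t$ or the end of the history.

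Say that a state is *seen* in a phase if it can be the memory just before a toss of that phase.

LEMMA 4.2. *For large $r$, the coin tossed by the procedure with appeals is a function of the last $r$ letters.*

PROOF. We first show this within phase 1. Let $s$ be a state at which coin 2 is tossed in that phase. It is the end of a live history. It does not end in $t$, since an appeal begins with coin 1. Hence it has no $h$ and at most one $t$.

If $s$ has no $t$, it determines the pointer by Property 1. If $s=utz$, then $u$ or $z$ has length at least $\ell$. By Property 2 and Lemma 4.1(iii), $s$ determines the site $k$, and hence the pointer $k-2+|z|$. So coin 2 is tossed whenever $s$ is seen during a test of phase 1.

Suppose that $s$ is also seen during a long block of phase 1. Then $s\ne a^r$. Every such block is preceded by $h$ or by a final $t$, and $s$ has no $h$. Thus $s=utz$, where this $t$ is final and $z$ is a nonempty run of $a$'s. Property 2 forces $z=a$ and $ub=v(k)$ for a site $k$. By Property 1, the failure occurred at a pointer $m$ with $v(m)=v(k)$, so $m$ is $k$ or $k'$. Since $u$ has no $t$, the failure would have been appealed. This is a contradiction.

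By symmetry the assertion also holds within phase 2. It remains to show that no state $s$ is seen in both phases. We may assume that the last letter of $s$ belongs to coin 2. As $s$ is seen in phase 1, its first $r-1$ letters are then the end of a live history. So $s$ has no $h$, and one of the following holds.

(A) These $r-1$ letters include no $t$. Replacing the last letter of $s$ by $b$ gives an $r$-word of $a^rd$.

(B) They include exactly one $t$. It has $ab$ on its left and $abba$ on its right, as far as the $r-1$ letters extend.

Now list the states of phase 2 that have no $h$. In a mirrored live history each $a$ is preceded by $h$ and followed by $thht\cdots$. A suffix without $h$ is therefore $t^i$, $a$ or $at$. A failure after the suffix $a$ is $b$, and a failure after $at$ is $a$. Also, by Lemma 4.1(i), phase 2 always begins in the state $K$ formed by the last $r$ letters of $d$, which end in $ab^{r-2}$. Let each $y$ stand for an arbitrary letter of coin 2. The possibilities for $s$ are then

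$$K,\qquad y\cdots y,\qquad ay\cdots y,\qquad t^iay\cdots y\quad(i\ge1),\qquad atay\cdots y.$$

The first satisfies (A), but in phase 1 its last letter would have completed the test. The second and third cannot satisfy (B) when $r\ge6$. Nor can they satisfy (A), since $b^r$ and $ab^{r-1}$ do not occur in $a^rd$. The fourth would have to satisfy (B) with $i=1$ and begin with $tabba$, which it does not. In the fifth, $t$ is preceded by $a$, contrary to (B). ∎

DEFINITION. The rule $R_r^+$ follows the procedure with appeals at every state seen in either phase. At all other states it repeats the coin last tossed.

This rule is symmetric and does not depend on $p_1,p_2$. Every state involving just one coin is seen, because it can follow a test that fails at its first toss. Hence from any initial state the rule joins the procedure within $r$ tosses. For interior $p_1,p_2$ it has one recurrent class.

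If $p_1=1>p_2$, the rule eventually enters a long block of phase 1 and stays there. If $p_2=0<p_1$, it eventually remains in phase 1, with every test failing at its first toss. Thus $R_r^+$ has the same worth as $R_r^*$ on the boundary, and is sound.

THEOREM 4.1. *For each fixed pair $0<p_2<p_1<1$, as $r\to\infty$,*

$$W(R_r^+,p_1,p_2)-W(R_r^*,p_1,p_2)\sim(p_1-p_2)\varepsilon_r.\tag{4.1}$$

*Consequently, with the maximum taken over the sound nonrandomized rules of memory $r$,*

$$\max_RW(R,p_1,p_2)-W(R_r^*,p_1,p_2)\sim(p_1-p_2)(p_2/p_1)^{2^{r-1}-3}(q_1/q_2)^{2^{r-1}}.\tag{4.2}$$

PROOF. Mark the quantities belonging to $R_r^+$ by a superscript $+$. Each phase still consists of independent pairs of a long block and a test, repeated until a test is passed. The long blocks are unchanged. By Wald's identity, (2.1) and the equality in (2.3) hold for the marked quantities.

We first show that $L^+/L\to0$. In phase 2, an appeal at a site replaces one $h$ in a passing history by $athh$. This multiplies its probability by $\gamma_1=q_1q_2p_1$. By Lemma 4.1(i), any subset of the sites can be appealed once each. Hence

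$$\tau_1^+\ge\tau_1(1+\gamma_1)^J.\tag{4.3}$$

In phase 1, an appeal at a site likewise contributes a factor $\gamma_2=q_1q_2p_2$. An appeal at a partner $k'$ contributes

$$\gamma_2P(d_{k+1}\cdots d_{k'})\le\rho^{r/2},\qquad\rho=\max(p_2,q_1)<1.$$

A passing history is determined by its sequence of appeals. If it has $j$ appeals at partners, these divide it into $j+1$ stretches. Within one stretch each site is appealed at most once, since a failure at the immediate second attempt is final. Summing over histories gives

$$\tau_2^+\le\tau_2\sum_{j\ge0}(1+\gamma_2)^{J(j+1)}(J\rho^{r/2})^j=\tau_2(1+\gamma_2)^J[1+o(1)],\tag{4.4}$$

because $J2^J\rho^{r/2}\to0$. Since $\gamma_2<\gamma_1$ and $J\to\infty$, (4.3) and (4.4) give $L^+/L\to0$.

Next we bound the cost of the appeals. From any point, a test of phase 1 ends within two tosses with probability at least $p_1q_2$. In phase 2 the corresponding bound is $p_2q_1$. The expected remaining length of a test is therefore bounded independently of $r$. In particular the marked $\sigma$'s are bounded, and (2.3) gives

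$$\bar\alpha^+-\alpha^+=O(L^+\lambda_2/\lambda_1)=o(\varepsilon_r).\tag{4.5}$$

Use the same tosses for the phase 1 tests of $R_r^+$ and $R_r^*$. They coincide unless the first site is reached. By Lemma 4.1(i), the probability of this is at most

$$\tau_2\min(p_2,q_1)^{-2^r/r-1}=L\tau_1e^{O(2^r/r)}.$$

Since $\tau_1\le\max(p_1,q_2)^n$ with $n\sim2^r$, while $\varepsilon_r/L=e^{-O(r)}$, this probability is $o(\varepsilon_r)$. It follows that $A_1^+=A_1+o(\varepsilon_r)$ and $\sigma_2^+=\sigma_2+o(\varepsilon_r)$, and so

$$\bar\alpha^+=\bar\alpha+o(\varepsilon_r).\tag{4.6}$$

Lemma 2.1, (4.5) and (4.6) give $\alpha^+-\alpha^*\sim\varepsilon_r$, which is (4.1). Theorem 3.1 then gives (4.2). ∎

Thus for large $r$ the rule $R_r^*$ is not uniformly best, even among sound rules, although no rule is uniformly better. The two facts are consistent because, by Theorem 3.2(i), $R_r^+$ is the poorer rule when $p_2$ is small enough in relation to $r$ and $p_1$. The proof of admissibility uses the point $(1,0)$, which the definition of $\succ$ in [11] includes. We make no claim about admissibility on the open square, or about the bound (3.7) for rules that are not sound.
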